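# Critical solutions of nonlinear equations: when is Newtonian attraction necessarily slow?

Claude

*Autonomous unpublished manuscript*

**Abstract** If an equation is 2-regular at a solution in a direction from the null space of the Jacobian, then Newton-type methods converge to this critical solution with ratio 1/2 from a certain star-like domain. We ask whether attraction to a critical solution has to be slow. The answer involves the quadratic mapping $Q$ induced by the second derivative on the null space. Suppose that the equation is analytic and $Q$ has no nonzero complex root. Then, for the Newton method and its suitably small analytic perturbations, the sequences that stay near the solution and converge to it superlinearly all start in a set of measure zero. For null spaces of dimension one or two this condition is exact: every other $Q$ occurs in an equation for which the Newton method converges to the critical solution Q-quadratically from an open set. This happens at a triple root, and also at a non-isolated 2-regular solution. Further examples exhibit quadratic convergence to a critical solution from almost every starting point in a neighborhood, the same behavior at a non-isolated *noncritical* solution, and quadratic attraction of the Newton–Lagrange method to a critical multiplier.

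**Keywords** Newton method · Critical solutions · 2-Regularity · Superlinear convergence · Critical Lagrange multipliers

**Mathematics Subject Classification** 65H10 · 65K10 · 90C30 · 32H50

## 1 Introduction

Let $\bar u$ be a solution of the equation
$$\Phi(u)=0, \tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^p$ is real analytic near $\bar u$. Suppose that $\bar u$ is singular, so that $d=\dim\ker\Phi'(\bar u)\ge1$. Our subject is how fast Newtonian iterates can approach $\bar u$ when the starting point is not exceptional.

We use the perturbed Newton method (pNM) framework of Izmailov, Kurennoy and Solodov [12]. A *pNM sequence* is any sequence satisfying
$$\Phi(u^k)+\big(\Phi'(u^k)+\Omega(u^k)\big)(u^{k+1}-u^k)=\omega(u^k) \tag{2}$$
for all $k$; these linear systems need not be uniquely solvable. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$, and let $u_1$ be the orthogonal projection of $u$ onto $(\ker\Phi'(\bar u))^\perp$. The size restrictions of [12] on the perturbations are, as $u\to\bar u$,
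$$\begin{aligned}
\Omega(u)&=O(\|u-\bar u\|), & \Pi\Omega(u)&=O(\|u_1-\bar u_1\|+\|u-\bar u\|^2),\\
\omega(u)&=O(\|u-\bar u\|^2), & \Pi\omega(u)&=O(\|u-\bar u\|\,\|u_1-\bar u_1\|+\|u-\bar u\|^3).
\end{aligned} \tag{3}$$
The basic Newton method corresponds to $\Omega\equiv0$, $\omega\equiv0$.

Following [11], a solution is *noncritical* if the solution set is Clarke-regular there and its tangent cone equals the null space of the Jacobian. Otherwise it is *critical*. Define the homogeneous quadratic mapping
$$Q:\ker\Phi'(\bar u)\to(\operatorname{im}\Phi'(\bar u))^\perp,\qquad Q(v)=\tfrac12\Pi\Phi''(\bar u)[v,v].$$
The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $v\in\ker\Phi'(\bar u)$ if and only if $Q'(v)$ is nonsingular.

Suppose that this holds for a unit vector $v$. Then $\bar u$ is critical, and [12, Theorem 1 and Remark 2] give the following under (3). Every $u^0\ne\bar u$ close enough to $\bar u$, with $(u^0-\bar u)/\|u^0-\bar u\|$ close enough to $v$, defines a unique pNM sequence. This sequence converges to $\bar u$, and
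$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=\frac12 . \tag{4}$$
For the basic Newton method, Griewank [8] had obtained linear convergence from an asymptotically dense star-like domain. Later work treats constrained equations [7], weaker smoothness [6], Broyden's method [16] and Anderson acceleration [5]. In optimization, attraction to critical multipliers is the standard explanation for the loss of superlinear convergence [13, 14]. Without 2-regularity the iterates may behave chaotically [9]. Quadratic convergence to noncritical non-isolated solutions can be obtained by modifying the iteration [18].

This theory presents criticality, attraction and slow convergence together. However, it obtains slow convergence only on particular domains, and even the complement of an asymptotically dense domain may have interior points. This suggests the following question.

*If the Newton method converges to one singular solution from a set of positive measure, must the convergence be slow? And must that solution be critical?*

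The first part turns out to depend on a property of $Q$ that differs from 2-regularity.

**Definition 1** A singular solution $\bar u$ is *nondegenerate* if the complexification of $Q$ vanishes only at the origin.

This says that the resultant of the $d$ components of $Q$ is nonzero, which is the generic case for every $d$.

**Proposition 1** *(a) If $\bar u$ is nondegenerate, then it is isolated, hence critical, and $\Phi$ is 2-regular at $\bar u$ in almost every direction in $\ker\Phi'(\bar u)$.*

*(b) If $\Phi$ is 2-regular at $\bar u$ in every nonzero direction in $\ker\Phi'(\bar u)$, then $\bar u$ is nondegenerate.*

*Proof* (a) By Taylor's formula, any limiting direction of solutions approaching $\bar u$ lies in $\ker\Phi'(\bar u)$ and is a root of $Q$. Thus $\bar u$ is isolated. The complexification of $Q$ has an isolated zero, so its image has interior points. By Sard's theorem, the polynomial $\det Q'(\cdot)$ is not identically zero.

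(b) Let $Q(v+iv')=0$ with real $v,v'$. The imaginary part gives $Q'(v)v'=0$, so one of $v,v'$ vanishes. The other is a real root of $Q$. It vanishes too, because $Q'(v)v=2Q(v)$ for all $v$. □

In Sect. 2 we prove that, near a nondegenerate singular solution, superlinear convergence occurs only from a set of measure zero. This holds for all $p$ and $d$, and for all analytic perturbations satisfying (3). Under the assumption of Proposition 1(b), almost every sequence staying near $\bar u$ satisfies (4).

In Sect. 3 we show that nondegeneracy cannot be weakened, as a condition on $Q$, when $d\le2$. In particular, 2-regularity in some direction does not exclude quadratic attraction. We also answer the second part of the question in the negative, and give an application to optimization. To our knowledge, these are the first examples of quadratic convergence of the unmodified Newton method to a critical solution from an open set.

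Throughout, $\|\cdot\|$ is the Euclidean or Hermitian norm, and $B(r)$ is the open ball of radius $r$ about $0$ in $\mathbb C^d$. A null set is a set of Lebesgue measure zero. A superscript $+$ marks the next iterate.

## 2 Superlinear convergence to a nondegenerate singular solution is exceptional

The closest earlier result we know is due to Yamagishi [17]. For the basic Newton method at a generic double root in $\mathbb C^2$ (so $p=2$, $d=1$), he constructed a Cantor family of holomorphic curves of quadratically convergent starting points. Thus an exceptional set is unavoidable, and it can be complicated.

We bound this set without describing it. The device is an auxiliary polynomial combined with a Schwarz lemma, borrowed from transcendence theory (see, e.g., [2]). The accumulation of equal gains from infinitely many scales is modelled on the divergent sums of moduli in [3].

In this section $\bar u$ is nondegenerate, and $\Omega$, $\omega$ are analytic near $\bar u$ and satisfy (3). Take $\bar u=0$ and orthonormal coordinates $u=(x,y)\in\mathbb R^{p-d}\times\mathbb R^d$ in which $\ker\Phi'(0)=\{x=0\}$. After multiplying (2) by a constant nonsingular matrix, we may assume that $\Phi'(0)u=(x,0)$. Put $|u|=\max\{\|x\|,\|y\|\}$. We extend all mappings holomorphically. The estimates (3) remain valid for complex $u$, since they express the vanishing of certain Taylor coefficients.

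**Lemma 1** *There exist $C\ge1$, $\varepsilon>0$, $\bar\theta\in(0,1)$, and mappings $X(u,z)$, $F(u,z)$ holomorphic for $|u|<2\varepsilon$, $z\in\mathbb C^d$, with the following properties whenever $|u|\le\varepsilon$.*

*(a) Equation (2) with $u^k=u$, $u^{k+1}=(x^+,y^+)$ is equivalent to $x^+=X(u,y^+)$, $F(u,y^+)=0$.*

*(b) $\|X(u,z)\|\le C|u|(|u|+\|z\|)$.*

*(c) If $y\ne0$, $\|x\|\le\bar\theta\|y\|$ and $\|z\|\le\bar\theta\|y\|$, then $\|F(u,z)-Q(y)\|<\|Q(y)\|$.*

*Proof* Write (2) as $J(u)u^+=H(u)$, where $J=\Phi'+\Omega$ and $H(u)=J(u)u-\Phi(u)+\omega(u)$. In block form, $J_{11}=I+O(|u|)$ and the other three blocks are $O(|u|)$. By Taylor's formula and (3),
$$H_1(u)=O(|u|^2),\qquad H_2(u)=Q(y)+O(|u|\,\|x\|+|u|^3).$$
Set $X=J_{11}^{-1}(H_1-J_{12}z)$ and $F=H_2-J_{21}X-J_{22}z$. Then (a) and (b) hold, and for $C$ large enough
$$\|F(u,z)-Q(y)\|\le C|u|(\|x\|+\|z\|+|u|^2).$$
Nondegeneracy gives $c>0$ with $\|Q(y)\|\ge c\|y\|^2$ on $\mathbb C^d$. Hence (c) holds once $C(2\bar\theta+\varepsilon)<c$. □

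We shall use two classical facts.

**Zeros of holomorphic mappings** ([1, Chapter I], [10, Chapter 5]). Let $W\subset\mathbb C^l$ be a product of open balls, and let $G$, with values in $\mathbb C^l$, be holomorphic near $\overline W$ and have no zeros on $\partial W$. Then $G$ has finitely many zeros in $W$. We count each with its multiplicity, the dimension of its local algebra. Their number is invariant under homotopies having no zeros on $\partial W$. If $G$ depends holomorphically on a parameter, so does the sum of the values of a polynomial at these zeros.

**The Remez–Bernstein inequality** ([4]; see also [15, Chapter 5]). If $K\subset\mathbb R^d$ is compact and has positive measure, then for every $r>0$ there is $\Lambda\ge1$ such that all complex polynomials $f$ satisfy
$$\sup_{B(r)}|f|\le\Lambda^{\deg f}\max_K|f|. \tag{5}$$

**Lemma 2** *Let $W\subset\mathbb C^l$ be a product of open balls. Let $G(\zeta,z)\in\mathbb C^l$ be holomorphic near $\overline W\times\overline{B(\rho)}$, with no zeros on $\partial W\times\overline{B(\rho)}$. Let $\mu\ge1$ be the number of zeros of $G(\cdot,0)$ in $W$, and let $V$ be the zero set of $G$ in $W\times B(\rho)$. Then for every integer $m\ge1$ there are at most $\mu m^d$ homogeneous linear conditions on a polynomial $f(\zeta)$ which imply that*
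$$|f(\zeta)|\le(\|z\|/\rho)^m\sup_V|f|\qquad\text{for all }(\zeta,z)\in V. \tag{6}$$

*Proof* Let $\zeta^*$ be a zero of $G(\cdot,0)$ of multiplicity $\mu^*$. Let $R$ be the ring of holomorphic germs at $(\zeta^*,0)$ modulo the components of $G$, and let $\mathfrak a$ be its ideal generated by $z_1,\dots,z_d$. Then $\dim R/\mathfrak a=\mu^*$. Representatives of a basis of $R/\mathfrak a$, multiplied by the monomials in $z$ of degree less than $m$, span $R/\mathfrak a^m$. Therefore $\dim R/\mathfrak a^m\le\mu^*m^d$. We require that $f\in\mathfrak a^m$ for every $\zeta^*$, which amounts to at most $\mu m^d$ linear conditions.

Let $\zeta_1(z),\dots,\zeta_\mu(z)$ be the zeros of $G(\cdot,z)$. As $z\to0$ they approach zeros of $G(\cdot,0)$, so our conditions give $f(\zeta_i(z))=O(\|z\|^m)$. Hence the holomorphic function $\sigma_j(z)=\sum_i f(\zeta_i(z))^j$ vanishes to order at least $mj$ at $0$. The Schwarz lemma on complex lines through $0$ yields
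$$|\sigma_j(z)|\le\mu\,\big(\sup_V|f|\big)^j(\|z\|/\rho)^{mj}.$$
Finally, $\limsup_{j\to\infty}|\sigma_j(z)|^{1/j}=\max_i|f(\zeta_i(z))|$, as is seen from the poles of the generating function $\sum_i(1-f(\zeta_i(z))\tau)^{-1}$. This proves (6). □

The next lemma is the main step.

**Lemma 3** *There is $\gamma\in(0,1)$ such that the set $E_\gamma\subset\mathbb R^p$ of starting points of pNM sequences satisfying $|u^k|\le\gamma^{2^k}$ for all $k\ge0$ is compact and null.*

*Proof* For small $\gamma$, compactness follows by a diagonal argument. Assume first that $d\ge2$. With $\theta=\bar\theta$, put
$$L=2C/\theta,\qquad r_0=\min\{\varepsilon,\theta/(2L)\},\qquad r_{k+1}=Lr_k^2,\qquad \gamma=\theta r_0.$$
Since $Lr_k=(Lr_0)^{2^k}$, we have
$$\frac{r_{k+1}}{\theta r_k}\le2^{-2^k},\qquad \gamma^{2^k}<r_k. \tag{7}$$
Fix a real $x^0$ with $\|x^0\|\le\gamma$. By Fubini's theorem, it suffices to show that $K=\{y:(x^0,y)\in E_\gamma\}$ is null in $\mathbb R^d$.

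*Counting orbits.* For $k\ge1$, let
$$W_k=B(r_0)\times\dots\times B(r_{k-1}),\qquad \rho_k=\theta r_{k-1}.$$
Given $\zeta=(y^0,\dots,y^{k-1})\in\overline W_k$, define $u^j=(x^j,y^j)$ for $j<k$ by $x^{j+1}=X(u^j,y^{j+1})$. Then $\|x^j\|\le\theta r_j$ for these $j$. Indeed, by induction and Lemma 1(b), $\|x^{j+1}\|\le2Cr_j^2=\theta r_{j+1}$. For $y^k=z\in\overline{B(\rho_k)}$, set
$$G_k(\zeta,z)=\big(F(u^0,y^1),\dots,F(u^{k-1},y^k)\big).$$

If $\zeta\in\partial W_k$, then $\|y^j\|=r_j$ for some $j<k$, while $\|x^j\|\le\theta r_j$ and $\|y^{j+1}\|\le\theta r_j$. By Lemma 1(c), the linear homotopy from $G_k(\cdot,z)$ to $(Q(y^0),\dots,Q(y^{k-1}))$ has no zeros on $\partial W_k$. The latter mapping consists of $dk$ quadratic forms in $dk$ variables with only the trivial common root, which has multiplicity $2^{dk}$ by Bézout's theorem. Thus Lemma 2 applies to $G_k$ with $\mu=2^{dk}$. Denote by $V_k$ the zero set of $G_k$ in $W_k\times B(\rho_k)$.

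*An auxiliary polynomial.* Let $\nu$ be a positive integer and $n=\nu^d$. For each $k=1,\dots,n$, impose on a polynomial $f(y^0)$ the conditions of Lemma 2 for $G_k$ with $m=2^{n-k}$. Their total number is at most
$$\sum_{k=1}^n2^{dk}\,2^{d(n-k)}=(\nu2^n)^d.$$
This is less than the dimension of the space of polynomials of degree at most $\nu2^n$ in each variable. Hence some $f\ne0$ with $\deg f\le d\nu2^n$ satisfies all the conditions.

Let $\beta_k=\sup_{V_k}|f(y^0)|$. If $(y^0,\dots,y^{k+1})\in V_{k+1}$, then $(y^0,\dots,y^k)\in V_k$ and $\|y^k\|<r_k$. Therefore (6) and (7) give
$$\beta_{k+1}\le(r_k/\rho_k)^{2^{n-k}}\beta_k\le2^{-2^{n-1}}\beta_k,\qquad k=1,\dots,n.$$
By Lemma 1(a) and (7), each point of $K$ is the first component of a point of $V_{n+1}$. Consequently,
$$\max_K|f|\le\beta_{n+1}\le2^{-n2^{n-1}}\sup_{B(r_0)}|f|.$$
If $K$ had positive measure, (5) would imply $n2^{n-1}\le d\nu2^n\log_2\Lambda$, that is,
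$$\nu^{d-1}\le2d\log_2\Lambda.$$
Since $d\ge2$ and $\Lambda$ does not depend on $\nu$, this fails for large $\nu$.

*The case $d=1$.* Consider two independent copies of (1) and (2). The product system satisfies our assumptions with $d=2$; let $\gamma_2$ be its constant. For $\gamma=\gamma_2/2$, the set $E_\gamma\times E_\gamma$ lies in the null set of the product system. Hence $E_\gamma$ is null. □

**Theorem 1** *Let $\Phi$ be analytic near a nondegenerate singular solution $\bar u$ of (1). Let $\Omega$ and $\omega$ be analytic near $\bar u$ and satisfy (3). Then there exist a neighborhood $U$ of $\bar u$, a compact null set $E$, and $c>0$ such that every pNM sequence contained in $U$ has one of the following properties:*

*(a) $\|u^{k+1}-\bar u\|\ge c\|u^k-\bar u\|>0$ for all $k$ large enough;*

*(b) $u^0\in E$, and the sequence converges to $\bar u$ Q-quadratically.*

*In particular, the starting points of pNM sequences in $U$ that converge to $\bar u$ Q- or R-superlinearly form a null set.*

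*Proof* Fix any $\theta\in(0,\bar\theta]$, and let $E=E_\gamma$ be given by Lemma 3. Take $\delta\in(0,\varepsilon]$ such that $2C\delta\le\min\{\theta^2,\theta\gamma\}$. Set
$$U=\{u:|u|<\delta\},\qquad \mathcal K=\{u\ne0:\|x\|\le\theta\|y\|\}.$$

Suppose that $u^k\in\mathcal K$. Since $F(u^k,y^{k+1})=0$, Lemma 1(c) forces $\|y^{k+1}\|>\theta\|y^k\|$. Then, by Lemma 1(b),
$$\|x^{k+1}\|\le C\delta(\|y^k\|+\|y^{k+1}\|)\le\frac{2C\delta}{\theta}\|y^{k+1}\|\le\theta\|y^{k+1}\|.$$
Thus $u^{k+1}\in\mathcal K$ and $|u^{k+1}|>\theta|u^k|$. Hence a sequence that meets $\mathcal K$ satisfies (a).

If the sequence never meets $\mathcal K$, then for all $k$
$$\theta|u^{k+1}|\le\|x^{k+1}\|\le C|u^k|^2+\frac\theta2|u^{k+1}|.$$
Therefore $|u^{k+1}|\le(2C/\theta)|u^k|^2$, and $|u^k|\le(2C\delta/\theta)^{2^k}\le\gamma^{2^k}$. This gives (b). □

**Corollary 1** *Let $\Phi$, $\Omega$, $\omega$ be analytic near a singular solution $\bar u$, and let (3) hold. Assume that $\Phi$ is 2-regular at $\bar u$ in every nonzero direction in $\ker\Phi'(\bar u)$; for $d=1$ this just means $Q\ne0$. Then there exist a neighborhood $U$ of $\bar u$ and a null set $E$ such that every pNM sequence contained in $U$ with $u^0\notin E$ converges to $\bar u$ and satisfies (4).*

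*Proof* By Proposition 1(b), Theorem 1 applies. The unit sphere of $\ker\Phi'(\bar u)$ is compact. Hence, for $\theta$ and $\delta$ small enough, finitely many of the convergence domains from [12] described in Sect. 1 cover $\mathcal K\cap U$. A sequence in $U$ with $u^0\notin E$ meets $\mathcal K$. □

*Remark 1* For the basic Newton method, one can often drop the requirement that the sequence stay in $U$. Suppose that $\Phi$ is analytic on $\mathbb R^p$, and that the Newton mapping $N(u)=u-\Phi'(u)^{-1}\Phi(u)$ has a nonsingular derivative at some point. Then $N'$ is nonsingular almost everywhere, so preimages of null sets under $N$ are null. Every superlinearly convergent sequence with limit $\bar u$ has a tail starting in $E$. Hence the starting points of all such sequences of iterates of $N$ form a null set.

*Remark 2* Theorem 1 is a borderline statement. In the model recursion $t^+=t^2$, $y^+=y^m/t^2$,
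$$m^{-k}\log\frac1{|y_k|}=\log\frac1{|y_0|}-\frac2m\log\frac1{|t_0|}\sum_{j<k}\Big(\frac2m\Big)^j .$$
An interval of values of $y_0$ survives exactly when the series converges. For $m=2$ the degree of the singularity equals the order of convergence in the regular variable, and the series just diverges. The next section realizes the opposite situation.

## 3 Fast attraction for some specific equations

From now on we consider the basic Newton method and $u=(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$ with $|t|<1$. Put
$$b=t(1-t),\qquad b'=1-2t,\qquad w=s-t^2 .$$
The examples are built from mappings of the form
$$\Phi(u)=\Big(\frac t{1-t},\ \ 3s-t-t^2-t^3,\ \ g(t,y)+w\,\psi(t,y)\Big), \tag{8}$$
where $g$ and $\psi$ take values in $\mathbb R^d$. The first two equations send the iterates to the surface $w=0$. On this surface $\psi$ affects neither $\Phi$ nor $\partial\Phi/\partial y$, but it does affect the step. Subscripts $t$, $s$ and $y$ denote partial derivatives.

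**Lemma 4** *For $\Phi$ in (8), the matrix $\Phi'(u)$ is nonsingular if and only if $g_y+w\psi_y$ is. The Newton iterate then satisfies $t^+=t^2$ and $s^+=t^4$, so that $w^+=0$. If in addition $w=0$, then*
$$g_y\,y^+=g_y\,y-g+b\,g_t-b^2\psi . \tag{9}$$

*Proof* The Jacobian is block triangular, and its upper $2\times2$ block is nonsingular. The first Newton equation gives $t^+-t=-b$. The second gives
$$3s^+=t+t^2+t^3-(1+2t+3t^2)b=3t^4 .$$
If $w=0$, the derivative of $w$ along the step is $t^4-t^2+2tb=b^2$. The remaining equations thus read $g-bg_t+g_y(y^+-y)+b^2\psi=0$. □

### 3.1 Degenerate quadratic terms

**Theorem 2** *Let $d\in\{1,2\}$, and let $Q:\mathbb R^d\to\mathbb R^d$ be any homogeneous quadratic mapping with a nonzero complex root. Then there is a rational mapping $\Phi:\mathbb R^{d+2}\to\mathbb R^{d+2}$, analytic near $0$, with the following properties.*

*(a) The origin is a critical solution with a $d$-dimensional null space, and the associated quadratic mapping is $Q$.*

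*(b) Every neighborhood $U$ of $0$ contains a nonempty open set of starting points for which the Newton sequence is uniquely defined, stays in $U$, and converges to $0$ Q-quadratically.*

*For $d=1$, the origin can be made an isolated solution of any prescribed multiplicity $m\ge3$.*

*Proof* We may make nonsingular linear changes of the variables and the values of $Q$. If $d=1$, then $Q=0$. If $d=2$ and the components of $Q$ are dependent, we may take $Q=(q,0)$ for a quadratic form $q$. If they are independent, their common root is real up to scaling, since a pair of conjugate roots determines a binary quadratic form up to a factor. They then share a real linear factor, and we may take $Q=(y_1y_2,y_2^2)$.

Choose $g_0(y)$, $M(t)$, a scalar function $e(t,y)$, and $P(t,y)$ as follows. In case C with $q=0$, see the modification at the end of the proof.

| Case | $g_0$ | $M$ | $e$ | $P$ |
|---|---|---|---|---|
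| A | $y^m$, $m\ge3$ | $t^2$ | $y$ | $(m-1)y^m$ |
| B | $(y_1y_2,\ y_2^2)$ | $\operatorname{diag}(t^5,t^2)$ | $y_2-t^2y_1^2$ | $((y_1+t^2)e,\ e^2)$ |
| C | $(q(y),\ 0)$ | $\operatorname{diag}(t^2,t^{10})$ | $q(y)-t^2y_2$ | $(e,\ q(1,0)\,t^2e^2)$ |

In each case $P(t,0)=0$, and both $P-(g_0'(y)y-g_0(y))$ and $bM'(t)$ are divisible by $t^2$. Therefore
$$g=g_0(y)+M(t)y,\qquad \psi=b^{-2}\big(g_0'(y)y-g_0(y)+bM'(t)y-P\big)$$
are analytic for $|t|<1$ and vanish for $y=0$. Define $\Phi$ by (8). Then $\ker\Phi'(0)=\{t=s=0\}$, and the solutions are the points $(0,0,y)$ with $g_0(y)=0$. Since $\Phi(0,0,y)=(0,0,g_0(y))$ and $g_0$ is homogeneous and nonzero, (a) holds. In case A the multiplicity is $m$.

On the surface $w=0$, equation (9) becomes
$$\big(g_0'(y)+M(t)\big)y^+=P(t,y). \tag{10}$$
Call a rational function of $(t,y)$ *tame* if it can be written with a denominator that does not vanish identically for $y=0$. For such a function $R$ there is an integer $a\ge1$ such that
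$$|R(t,y)|\le t^{-a},\qquad |R(t,y)-R(t,0)|\le t^{-a}\|y\| \tag{11}$$
whenever $t>0$ is small enough and $\|y\|\le t^a$. Indeed, for large $a$ the denominator is bounded below on this set by a fixed power of $t$. This bounds both $R$ and $R_y$.

We claim that, with $e^+=e(t^2,y^+)$,
$$y^+=e\,S,\qquad e^+=e^2\,T,\qquad S\text{ and }T\text{ tame},\qquad T(t,0)=0. \tag{12}$$

- In case A, $T=(m-1)y^{m-2}/(t^2+my^{m-1})$ and $S=yT$.
- In case B, (10) reads $y_2^+=e^2/(t^2+2y_2)$ and $(t^5+y_2)y_1^+=(y_1+t^2)e-y_1y_2^+$. Hence $S(t,0)=(t^{-3},0)$. Moreover, $T=(t^2+2y_2)^{-1}-t^4S_1^2$, which vanishes for $y=0$.
- In case C, (10) reads $y_2^+=q(1,0)t^{-8}e^2$ and $(t^2+q_{y_1})y_1^+=e-q_{y_2}y_2^+$. Hence $S(t,0)=(t^{-2},0)$. Moreover, $T=q(S)-q(1,0)t^{-4}$, which vanishes for $y=0$.

This proves (12). By (11), there are $a\ge1$ and $\bar t\in(0,1)$ such that, for $0<t<\bar t$ and $\|y\|\le t^a$, the matrix in (10) is nonsingular, $\|S\|\le t^{-a}$, and $|T|\le t^{-a}\|y\|$. For any $\alpha\ge a$, set
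$$Z=\{(t,t^2,y):\ 0<t<\bar t,\ \ \|y\|<t^\alpha,\ \ |e(t,y)|<t^{2\alpha+a}\}. \tag{13}$$
This set is nonempty and relatively open in the surface $w=0$. For $u\in Z$, (12) gives
$$\|y^+\|<t^{2\alpha}=(t^+)^\alpha,\qquad |e^+|<t^{2(2\alpha+a)}\,t^{\alpha-a}\le(t^+)^{2\alpha+a}.$$
Thus $N(Z)\subset Z$. Since $t\le\|u\|\le\sqrt3\,t$ on $Z$, the sequences in $Z$ converge to $0$ Q-quadratically.

Reduce $\bar t$ so that $Z$ lies in the interior of $U$. The mapping $N$ is continuous on the open set where $\Phi'$ is nonsingular, and takes values in the surface $w=0$. Hence $N^{-1}(Z)$ is open in $\mathbb R^{d+2}$ and contains $Z$. Its intersection with the interior of $U$ is the set required in (b).

Finally, if $Q=0$ and $d=2$, take instead $g_0=(y_1^3,y_2^3)$, $M=t^2I$ and $P=2g_0$. Then (a) holds as before. Each $y_i$ follows the recursion of case A, and the same argument applies with the inequalities in (13) imposed on each coordinate. □

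Theorems 1 and 2 settle the first part of our question at the level of $Q$ for $d\le2$. *A quadratic mapping $Q$ rules out local superlinear convergence from a set of positive measure, for all analytic equations in which it occurs, if and only if it has no nonzero complex root.* For $d=1$, this kind of convergence is impossible at a double root and possible at a triple root.

In case B the solution set is a line, and $\Phi$ is 2-regular at $0$ in every direction $(0,0,y)$ with $y_2\ne0$. Up to linear changes, $Q$ is the mapping of [12, Example 1]. The same solution therefore attracts one open set with ratio $1/2$ and another one quadratically.

We do not know which degenerate $Q$ admit fast attraction when $d\ge3$. Nor do we know whether Theorem 1 holds for all $C^\infty$ equations.

### 3.2 Attraction from almost every starting point

Under 2-regularity, the result of [8] forces the basin of fast convergence to have density zero at the solution. Without 2-regularity, it can have full measure. Let $d=1$, and define
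$$\chi=(b^2+3b'w)y+b^3+b(4b'-1)w,$$
$$\Phi(u)=\Big(\frac t{1-t},\ \ 3s-t-t^2-t^3,\ \ b\chi\Big),\qquad \widetilde\Phi=(1-t)^2\chi\,\Phi .$$

**Theorem 3** *(a) The solution set of $\Phi(u)=0$ in the slab $|t|<1$ is the $y$-axis, and all these solutions are noncritical.*

*(b) The mapping $\widetilde\Phi$ is polynomial, $\widetilde\Phi'(0)=0$, and the origin is a non-isolated critical solution of $\widetilde\Phi(u)=0$.*

*(c) For each of the two equations, every starting point $(t_0,s_0,y_0)$ in the slab outside a proper algebraic subset uniquely defines the Newton sequence, and*
$$u^k=\big(t_0^{2^k},\ t_0^{2^{k+1}},\ 0\big)\qquad\text{for all }k\ge2. \tag{14}$$

*Proof* The first two equations of $\Phi(u)=0$ force $t=s=0$. Both $b$ and $\chi$ vanish on the $y$-axis, so the null space of $\Phi'$ at each of its points is that axis. This proves (a).

The first component of $\widetilde\Phi$ is $b\chi$, so $\widetilde\Phi$ is polynomial. Since $\chi=3s(y+t)+O(\|u\|^3)$, we have $\widetilde\Phi'(0)=0$. Near $0$, the solution set of $\widetilde\Phi$ is $\{\chi=0\}$. It contains the $y$-axis, and its tangent cone at $0$ lies in $\{s(y+t)=0\}\ne\mathbb R^3$. This proves (b).

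The mapping $\Phi$ has the form (8) with
$$g=b^3y+b^4,\qquad \psi=3bb'y+b^2(4b'-1).$$
The right-hand side of (9) is
$$-b^4+(3b^3b'y+4b^4b')-3b^3b'y-b^4(4b'-1)=0.$$
By Lemma 4, the first step is defined whenever $t(b^2+3b'w)\ne0$ at $u^0$. All later iterates have $w=0$ and $g_y=b^3\ne0$. This gives (14) for $\Phi$.

Next, for $t\ne0$ we have $\widetilde\Phi=\Theta\circ\Phi$, where $\Theta(z)=(z_3/z_1)z$. The mapping $\Theta$ is homogeneous of degree one, so $\Theta'(z)z=\Theta(z)$. Also, $\det\Theta'(z)=(z_3/z_1)^3$. Therefore
$$\widetilde\Phi(u)+\widetilde\Phi'(u)v=\Theta'(\Phi(u))\big(\Phi(u)+\Phi'(u)v\big),$$
and the two Newton systems are equivalent wherever $t\chi\ne0$.

For $k\ge2$ we have $\chi(u^k)=b^3\ne0$. Both $\chi(u^0)$ and $\chi(u^1)$ are nonzero rational functions of $u^0$. For the latter, note that $y_1=0$ whenever $w=0$ at $u^0$. Excluding their zeros completes the proof of (c). □

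Thus a single point of a line of noncritical solutions can attract almost all Newton sequences. This answers the second part of our question.

*Remark 3* The effect is local: it does not depend on a long first step. The third Newton equation for $\Phi$, divided by $b$, gives
$$\big(3s+O(\|u\|^2)\big)(y^+-y)=O(\|u\|^2).$$
Hence, for every $\kappa>0$, we have $\|u^1\|=O(\|u^0\|)$ as $u^0\to0$ with $|s_0|\ge\kappa\|u^0\|$. The examples are, of course, specially constructed, and we make no claim that such behavior is typical.

### 3.3 Equality-constrained optimization and the Newton–Lagrange method

Consider the problem
$$\text{minimize } f(x)=\tfrac12y_1^2\quad\text{subject to}\quad h(x)=0, \tag{15}$$
where $x=(t,s,y_1,y_2)$, and $h$ is the mapping constructed in case B of Theorem 2. The Newton–Lagrange method is the Newton method for the system $f'(x)+h'(x)^{\mathrm T}\lambda=0$, $h(x)=0$.

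The feasible set is the $y_1$-axis, so $\bar x=0$ is the unique solution. Its Lagrange multipliers form the plane $\lambda_1=\lambda_2=0$. The Hessian of the Lagrangian, restricted to $\ker h'(0)$, is
$$\begin{pmatrix}1&\lambda_3\\ \lambda_3&2\lambda_4\end{pmatrix}.$$
A multiplier is critical when this matrix is singular [13], that is, on the parabola $2\lambda_4=\lambda_3^2$. In particular, $\bar\lambda=0$ is critical, although there are multipliers arbitrarily close to it that satisfy the second-order sufficient condition.

**Corollary 2** *For problem (15), every neighborhood of $(\bar x,\bar\lambda)=(0,0)$ contains a nonempty open set of starting points from which the Newton–Lagrange method is well defined and converges to $(\bar x,\bar\lambda)$ Q-quadratically.*

*Proof* Let $N$ be the Newton mapping of $h$. If $h'(x)$ is nonsingular, the Newton–Lagrange system is uniquely solvable, with $x^+=N(x)$ and
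$$h'(x)^{\mathrm T}\lambda^+=-f'(x^+)-\big(h''(x)[x^+-x]\big)^{\mathrm T}\lambda .$$
Differentiating the identity $h(x)+h'(x)(N(x)-x)=0$ gives $h'(x)N'(x)=-h''(x)[x^+-x]$. Hence
$$\lambda^+=\Gamma(x)^{\mathrm T}\lambda-h'(x)^{-\mathrm T}f'(x^+),\qquad \Gamma=h'N'(h')^{-1}. \tag{16}$$

Consider $x=(t,t^2,0,0)$ with small $t>0$. The last two components of $h$ and of $N$ vanish for $y=0$, and their first two components do not depend on $y$. So $h'(x)$, $N'(x)$ and $\Gamma(x)$ are block diagonal. The upper block of $\Gamma(x)$ is $O(t)$ by Lemma 4. By (10), its lower block is
$$P_y(t,0)M(t)^{-1}=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

On the surface $w=0$, the entries of $\Gamma$ and of the last term in (16) are tame, and that term vanishes for $y=0$. Take $\alpha$ large and $\bar t$ small in (13). Then (11) shows that, uniformly for $x\in Z$ and $\|\lambda\|\le1$,
$$\lambda^+=\big(O(t\|\lambda\|),\ O(t\|\lambda\|),\ 0,\ \lambda_3\big)+O(t^5).$$
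After reducing $\bar t$ further, the set
$$Z'=\{(x,\lambda):x\in Z,\ \|\lambda\|<1,\ |\lambda_3|<t^2\}$$
is therefore invariant. On it,
$$\|(x^+,\lambda^+)\|=O(t\|\lambda\|+t^2)=O\big(t\,\|(x,\lambda)\|\big).$$
Since $t\le\|x\|$ and $t^+=t^2$, the sequences in $Z'$ converge to $(0,0)$ Q-quadratically. As in the proof of Theorem 2, the preimage of $Z'$ under one iteration is open and contains $Z'$. It remains to note that $(0,0)$ lies in the closure of $Z'$. □
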